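# The attainable accuracy of robust registration to a known surface

Claude

*Autonomous unpublished manuscript*

**Abstract** Registration of $N$ measured points to a known surface has six unknown parameters, so one expects an error of order $N^{-1/2}$. We show that this rate is in general unattainable and find the optimal one. The points are drawn from an unknown distribution on a closed $C^m$ surface in the unit ball, $m>1$. They have isotropic Gaussian errors of known size $\sigma\le1$, and each is an outlier with known probability $\varepsilon$. Suppose that a sufficiently good coarse pose is given, that the sampled part of the surface cannot slide along itself, and that $\eta=\varepsilon+N^{-1/2}$ is small. In the worst case over surfaces of bounded $C^m$ norm, the minimax pose error is then of order
$$\sigma\eta+\Big(\frac{\log(1+\sigma\sqrt L)}{L}\Big)^m,\qquad L=\log\frac1\eta .$$
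Iteratively reweighted ICP followed by a deconvolution stage attains this rate. A logarithmic lower bound also holds for almost every fixed surface in a random perturbation model. Without outliers, and for sampling densities bounded above and below, every surface has a critical noise level: the rate $N^{-1/2}$ is attainable below it and not above it. This level is infinite for non-kinematic piecewise algebraic surfaces and zero for $C^\infty$ surfaces that are not analytic.

**Keywords** Deconvolution · ICP · IRLS · Minimax rate · Registration · Robust

## 1 Introduction

In shape inspection and in localization, points are measured on an object whose shape is known, and one seeks the rigid body transformation that places them on the model. The measurements are noisy, some are outliers, and it is not known where on the surface they were taken. This paper asks how accurately the transformation can be found.

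The standard method is the iterative closest point (ICP) algorithm [4]. Bergström and Edlund [2] combine it with iteratively reweighted least squares (IRLS) and with a residual scale that decreases geometrically to a level set by the known noise. They prove that the objective values converge, and they tune their criterion functions by the asymptotic variance under normal errors. The distance from the computed pose to the true one is not analyzed there.

The local convergence rate of ICP is studied in [17]. Recovery of the true parameters despite outliers has been proved for known correspondences [1] and for IRLS in linear regression, see e.g. [16].

The usual accuracy theory is a linearization for small noise. It gives Cramér–Rao bounds [9,12] and covariance formulas for ICP [6], in which the error scales like $\sigma/\sqrt N$. At a fixed noise level, however, curvature makes the least squares fit inconsistent [3]. For algebraic surfaces, adjusted least squares removes this bias [13,20].

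For regression with errors in the variables, Butucea and Taupin [7] construct deconvolution estimators whose rates range from parametric to logarithmic. These are upper bounds, and they ask whether the parametric rate can always be reached. Logarithmic lower bounds are known when the surface itself is unknown [11]. They compare two different shapes, and so do not apply when the shape is given.

We prove three results for a known closed surface, Gaussian noise of known size, and a given coarse pose.

- We determine the worst-case minimax error over $C^m$ surfaces up to constant factors, jointly in $\sigma\le1$, large $N$ and small $\varepsilon$, for sampling distributions that prevent sliding (Theorems 1 and 2). For fixed $\sigma$ and no outliers it is $(\log\log N/\log N)^m$. The optimal algorithm starts with the IRLS-ICP algorithm of [2].
- The worst surface depends on $N$, but slow convergence also occurs for fixed surfaces. After an arbitrarily small random $C^m$ perturbation of any surface, the minimax error at a fixed noise level is almost surely at least $(\log N)^{-3m/2}$ for large $N$ (Theorem 3). This holds even if the sampling is uniform apart from an unknown loss of one percent of the points.
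- Without outliers, and for densities bounded above and below, we decide when the rate $N^{-1/2}$ is attainable, except at one critical noise level (Theorem 4). The answer depends on the growth of the entire functions that vanish on the surface.

The lower bounds use moment matching, as in [14,22], and a trimming argument from robust statistics [23]. Corrugated surfaces appear in [11], and the scale $\log\log N/\log N$ appears in [22]. The new point is that a fine corrugation lets a change of the sampling density imitate a rigid motion of the same surface.

## 2 Registration of noisy points

Let $m>1$, $\ell=\lceil m\rceil-1$ and $\alpha=\min(m-1,1)$. We write $\|s\|_{C^m}\le B$ if the derivatives of $s:\mathbb R^3\to\mathbb R$ up to order $\ell$ have norm at most $B$, and those of order $\ell$ are Hölder continuous with exponent $m-\ell$ and constant $B$. The class $\mathcal X(m,B)$ consists of the nonempty surfaces $X=\{s=0\}$ in the unit ball with
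$$\|s\|_{C^m}\le B,\qquad |\nabla s|\ge 1/B\ \text{ on }X .$$
The unit normal is $n=\nabla s/|\nabla s|$, and $\nu=\nu_X$ is the normalized area measure.

For a rigid motion $g$ let $|g|=\max_{|x|\le1}|gx-x|$. Then $|gh^{-1}|$ is a metric. For $v=(\omega,t)\in\mathbb R^6$ put $J(x)v=\omega\times x+t$, and let $e^v$ be the time-one flow of this vector field. For small $u,v$ and $|x|\le2$,
$$e^vx=x+J(x)v+O(|v|^2),\qquad e^ue^v=e^{u+v+O(|u||v|)},\qquad |e^v|\asymp|v|. \tag{1}$$
Every rigid motion is a screw motion $e^v$ with $|\omega|\le\pi$, and comparing chord and arc gives
$$\tfrac2\pi|J(x)v|\le|e^vx-x|\le|J(x)v|. \tag{2}$$

Let $x_1,\dots,x_N$ be drawn from a probability measure $\mu$ on $X$, and let $Z_1,\dots,Z_N$ be standard normal vectors, all independent. The data points are
$$p_i=g_*^{-1}(x_i+\sigma Z_i),$$
except that each is replaced, independently with probability $\varepsilon$, by a draw from an arbitrary distribution $Q$. The coarse pose is expressed by $|g_*|\le r_0$. We write $\varphi$ for the density of $\sigma Z_i$.

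Resistance to sliding is measured, as in [10], by
$$A_\mu=\int J^{\mathrm T}nn^{\mathrm T}J\,d\mu .$$
The surface is *non-kinematic* if $A_\nu$ is positive definite. For $\kappa>0$ and $0<\gamma<1$ we use three classes of probability measures on $X$:
$$\mathcal S_\kappa=\{A_\mu\succeq\kappa I\},\qquad \mathcal U_\gamma=\{\mu\le\nu/(1-\gamma)\},\qquad \mathcal V_\gamma=\{(1-\gamma)\nu\le\mu\le(1+\gamma)\nu\}.$$
The class $\mathcal U_\gamma$ describes uniform sampling in which at most a fraction $\gamma$ of the points is lost. We have $\mathcal V_\gamma\subset\mathcal U_\gamma$. Since $|J(x)v|^2\le2|v|^2$ on $X$, also $\mathcal U_\gamma\subset\mathcal S_\kappa$ whenever $A_\nu\succeq(\kappa+2\gamma)I$.

The *minimax error* $\mathcal E(X,\mathcal M)$ is the infimum of all $\delta$ for which some estimator $\hat g$ satisfies
$$\Pr\big(|\hat g g_*^{-1}|\le\delta\big)\ge\tfrac34\qquad\text{for all }\mu\in\mathcal M,\ |g_*|\le r_0\text{ and }Q .$$
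The estimator may depend on $X,\mathcal M,\sigma,\varepsilon$ and $N$. In Sections 3 and 4 we assume $0<\sigma\le1$ and put
$$\eta=\varepsilon+N^{-1/2},\qquad L=\log\frac1\eta,\qquad K=\frac{L}{\log(1+\sigma\sqrt L)},\qquad \Delta=\sigma\eta+K^{-m}.$$
Since $K\ge\sqrt L/\sigma$, we have $\Delta/\sigma\to0$ as $\eta\to0$, uniformly in $\sigma$.

Algorithm 1 has two stages. The first is the algorithm of [2], with Tukey's weight $w(r)=\max(1-r^2,0)^2$. The second uses a function $\Psi:\mathbb R^3\to\mathbb R^6$, constructed in Lemma 2, which does not depend on the data.

> **Algorithm 1** IRLS-ICP with a deconvolution stage
>
> **Require:** $\{p_i\}$, $X$, $m$, $B$, $\kappa$, $\sigma$, $\eta$, a small constant $\beta>0$
>
> 1. Set $g=\mathrm{id}$, $\tau=\beta^2$, $\tau_*=\sigma/\beta^2$ and $\xi=1-\kappa/4$.
> 2. **While** $\tau>2\tau_*$:
>    - let $q_i=gp_i$, let $y_i$ be a closest point to $q_i$ in $X$, and let $w_i=w(|q_i-y_i|/\tau)$;
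>    - let $h$ be a rigid motion minimizing $\sum_iw_i|hq_i-y_i|^2$;
>    - replace $g$ by $hg$ and $\tau$ by $\xi(\tau-\tau_*)+\tau_*$.
> 3. **Repeat** $\lceil4B^4\kappa^{-1}\log(1/\Delta)\rceil$ times:
>    - replace $g$ by $e^ug$, where $u=-\frac1{2B^2N}\sum_i\Psi(gp_i)$.
> 4. **Return** $g$.

## 3 Convergence analysis

Let $X\in\mathcal X(m,B)$ and $\mu\in\mathcal S_\kappa$. In this section $C$ and the constants in $O(\cdot)$ depend only on $m,B,\kappa$, while $C_\beta$ may also depend on $\beta$. We describe the current pose by $gg_*^{-1}=e^v$, and put
$$R=\min(\beta^2,\sigma/\beta^2),\qquad\text{so that}\qquad\beta^2\sigma\le R\le\sigma/\beta^2 .$$

If $x\in X$ and $y$ is a closest point in $X$ to $q=x+u$, then
$$q-y=n(x)n(x)^{\mathrm T}u+O(|u|^{1+\alpha}). \tag{3}$$
Indeed, $|y-x|\le2|u|$, and $q-y$ is parallel to $n(y)=n(x)+O(|u|^\alpha)$. Moreover $s(x)=s(y)=0$ gives $n(x)^{\mathrm T}(y-x)=O(|u|^{1+\alpha})$.

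Write $A=A_\mu$ and $M=\int J^{\mathrm T}J\,d\mu$, so that $\kappa I\preceq A\preceq M\preceq2I$. By the inequalities of Markov and Chebyshev, the following event $\mathsf E$ has probability at least $17/20$:

1. there are at most $20\varepsilon N$ outliers;
2. $N^{-1}\sum|Z_i|^2\le60$;
3. the averages of $J^{\mathrm T}J$ and $J^{\mathrm T}nn^{\mathrm T}J$ over $x_1,\dots,x_N$ are within $CN^{-1/2}$ of $M$ and $A$.

**Lemma 1** *Let $\beta$ be sufficiently small, $\eta\le\beta^2$ and $r_0\le\beta^4$. On $\mathsf E$, the first stage of Algorithm 1 ends with $|v|\le R$.*

*Proof* Let $\|v\|=(v^{\mathrm T}Mv)^{1/2}$. We show by induction that $\|v\|\le\beta\tau$. This holds at the start. Inside the loop, $\sigma\le\beta^2\tau$ and $\tau\le\beta^2$.

For an inlier put $z_i=1+|Z_i|$. By (1),
$$q_i-x_i=J(x_i)v+O(\beta^2\tau z_i)=O(\beta\tau z_i).$$
Since $|q_i-y_i|\le|q_i-x_i|$ and $1-w(r)\le2r$, we get $1-w_i=O(\beta z_i)$. By (3),
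$$q_i-y_i=n(x_i)n(x_i)^{\mathrm T}J(x_i)v+O(\beta^{1+\alpha}\tau z_i^2).$$
Every point with $w_i>0$ satisfies $|q_i-y_i|\le\tau$ and $|q_i|\le2$. The outliers therefore contribute $O(\varepsilon)$ and $O(\varepsilon\tau)$ to the next two averages, and on $\mathsf E$
$$M_w:=\frac1N\sum w_iJ(q_i)^{\mathrm T}J(q_i)=M+O(\beta),$$
$$f:=\frac1N\sum w_iJ(q_i)^{\mathrm T}(q_i-y_i)=Av+O(\beta^{1+\alpha}\tau).$$

Write the update as $h=e^u$, with rotation angle at most $\pi$. It fits at least as well as the identity, so $\sum w_i|hq_i-q_i|^2\le4N\tau^2$. By (2), $u^{\mathrm T}M_wu\le\pi^2\tau^2$, and hence $|u|\le C\tau$. The optimality condition
$$\sum w_iJ(hq_i)^{\mathrm T}(hq_i-y_i)=0$$
now gives $M_wu+f=O(\tau^2)$. Thus $u=-M^{-1}Av+O(\beta^{1+\alpha}\tau)$, and by (1) the new error is
$$v^+=(I-M^{-1}A)v+O(\beta^{1+\alpha}\tau).$$
The matrix $I-M^{-1}A$ is self-adjoint in the inner product given by $M$, with spectrum in $[0,1-\kappa/2]$. For small $\beta$ it follows that $\|v^+\|\le\xi\beta\tau$. The new scale is at least $\xi\tau$, which completes the induction.

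At termination $\tau\le2R$, so $|v|\le2\beta R/\sqrt\kappa\le R$. □

A different criterion function would not make the second stage unnecessary. Let $X$ be the unit sphere and $\varepsilon=0$. Take any nonconstant even $C^1$ criterion whose derivative $\psi$ satisfies $0\le\psi(r)\le Cr$ for $r>0$. In polar coordinates, the translation gradient of the expected objective at the true pose is a positive multiple of
$$\int_0^\infty\psi(r-1)\,e^{-(r-1)^2/2\sigma^2}\,k(r/\sigma^2)\,dr\ \int x\,d\mu(x),\qquad k(u)=u-1+(u+1)e^{-2u}.$$
Here $k(0)=0$ and $k$ is strictly increasing, so pairing $r=1\pm t$ shows that the first integral is positive. Unless $\int x\,d\mu=0$, the true pose is not even a stationary point.

We therefore replace the residual by a function whose average over the noise almost vanishes on $X$.

**Lemma 2** *For sufficiently small $\beta$ and $\eta$ there is a smooth $\Psi:\mathbb R^3\to\mathbb R^6$ such that*
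$$\sigma^j\|\nabla^j\Psi\|_\infty\le C_\beta\Delta/\eta,\qquad 0\le j\le4, \tag{4}$$
*and, for $x\in X$ and $|y|\le2R$,*
$$\big|(\Psi*\varphi)(x+y)-J(x)^{\mathrm T}\nabla s(x)\nabla s(x)^{\mathrm T}y\big|\le C\beta^\alpha|y|+C_\beta K^{-m}. \tag{5}$$

*Proof* Mollify $J^{\mathrm T}\nabla s$ at scale $\beta$, and multiply by a smooth compactly supported cutoff equal to one on the ball of radius 2. Call the result $b$. With $\lambda=\sigma/\beta^3$, define
$$G=b\,\lambda\sin(s/\lambda)\quad\text{if }\sigma\sqrt L\le1,\qquad G=b\,s\quad\text{if }\sigma\sqrt L>1 .$$
For $x\in X$ and $|y|\le2R$ we have $|s(x+y)|\le2B\beta\lambda$ and
$$b(x+y)=J(x)^{\mathrm T}\nabla s(x)+O(\beta^\alpha),\qquad s(x+y)=\nabla s(x)^{\mathrm T}y+O(\beta^\alpha|y|).$$
So (5) holds with $G$ in place of $\Psi*\varphi$. It remains to find $\Psi$ satisfying (4) and $|\Psi*\varphi-G|\le C_\beta K^{-m}$ on the ball of radius 2.

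*Case $\sigma\sqrt L\le1$.* Let $\chi$ be a real radial Schwartz function whose Fourier transform is one for $|\zeta|\le1/2$ and zero for $|\zeta|\ge1$. Put $\chi_\Omega(y)=\Omega^3\chi(\Omega y)$. We claim that
$$\|\chi_\Omega*G-G\|_\infty\le C_\beta\Omega^{-m}\qquad\text{for all }\Omega\ge1/\sigma. \tag{6}$$

Fix $x\in\mathbb R^3$ and write
$$s(x+y)=s(x)+\nabla s(x)^{\mathrm T}y+q(y)+O(|y|^m),$$
where $q$ contains the Taylor terms of degrees $2,\dots,\ell$. In $G(x+y)=\operatorname{Im}(\lambda be^{is/\lambda})$ make three replacements: drop the remainder of $s$, replace $b$ by its Taylor polynomial of degree $\ell$, and replace $e^{iq/\lambda}$ by $\sum_{j\le\ell}(iq/\lambda)^j/j!$. The total error is at most
$$C_\beta|y|^m+C_\beta\,\sigma\,(|y|^2/\sigma)^{\ell+1}(1+|y|)^C .$$
Its integral against $|\chi_\Omega|$ is at most $C_\beta\Omega^{-m}$, because $\sigma\Omega^2\ge\Omega\ge1$. What remains is the imaginary part of a polynomial times $e^{i\nabla s(x)^{\mathrm T}y/\lambda}$, and it equals $G(x)$ at $y=0$. Its frequency is at most $B\beta^3/\sigma\le\Omega/4$, so $\chi_\Omega$ reproduces it exactly. This proves (6).

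Let $\Gamma_\Omega$ have Fourier transform $e^{\sigma^2|\zeta|^2/2}\hat\chi(\zeta/\Omega)$, so that $\Gamma_\Omega*\varphi=\chi_\Omega$. Rescaling and the inequality $\|f\|_1\le C\|\hat f\|_{H^2}$ give
$$\sigma^j\|\nabla^j\Gamma_\Omega\|_1\le C(\sigma\Omega)^8e^{\sigma^2\Omega^2/2},\qquad j\le4,\quad\Omega\ge1/\sigma .$$
Now take $\Omega=\sqrt L/\sigma$, which is comparable to $K$, and put $\Psi=\Gamma_\Omega*G$. The required approximation follows from (6).

The function $G_0=\chi_{1/\sigma}*G$ has spectrum in $|\zeta|\le1/\sigma$. Hence, for $L\ge4$,
$$\Psi=\Gamma_{2/\sigma}*G_0+\Gamma_\Omega*(G-G_0).$$
We have $\|G_0\|_\infty\le C_\beta\sigma$, and $\|G-G_0\|_\infty\le C_\beta\sigma^m$ by (6). The left side of (4) is therefore at most $C_\beta(\sigma+\sigma^mL^4e^{L/2})$. Since $\Delta/\eta=\sigma+K^{-m}e^L$, this gives (4).

*Case $T:=\sigma\sqrt L>1$.* Here $K\le L/\log2$. Let $d=\lfloor cK\rfloor\le L$, with a small constant $c$. By Jackson's theorem [19], there is a polynomial map $P$ of total degree at most $d$ with $|P-G|\le C_\beta d^{-m}$ on $[-2,2]^3$. It is bounded on this cube, so Bernstein's growth estimate gives $|P(z)|\le C_\beta(C(1+|z|))^d$ on $\mathbb C^3$.

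Following Stefanski [18], put $\Psi_0(p)=\mathbb E\,P(p+i\sigma Z)$. If $Z'$ is an independent copy of $Z$, the law of $Z'+iZ$ is invariant under multiplication by $e^{i\theta}$. The mean value property therefore gives $\Psi_0*\varphi=P$. By Cauchy's estimate and the Gaussian moment bounds,
$$|\nabla^j\Psi_0(p)|\le C_\beta\big(C(|p|+T)\big)^d,\qquad j\le4 .$$

Let $\Psi$ be $\Psi_0$ times a smooth cutoff that is one for $|p|\le6T$ and zero for $|p|\ge12T$. Then $\|\nabla^j\Psi\|_\infty\le C_\beta(CT)^d\le C_\beta e^{L/4}$ if $c$ is small, because $\log(CT)\le C\log(1+T)$. This implies (4).

For $|x|\le2$, the cutoff affects $\Psi_0(x+\sigma Z)$ only if $|Z|>4\sqrt L$, an event of probability at most $Ce^{-4L}$. By the Cauchy–Schwarz inequality,
$$|(\Psi*\varphi)(x)-P(x)|\le C_\beta e^{L/4-2L}\le C_\beta K^{-m}.\qquad\square$$

**Theorem 1** *For all $m>1$ and $B,\kappa>0$ there are $\beta,r_0,\eta_0,C>0$ with the following property. Let $X\in\mathcal X(m,B)$, $\mu\in\mathcal S_\kappa$, $|g_*|\le r_0$, $0<\sigma\le1$ and $\eta\le\eta_0$. Then, for every outlier distribution, Algorithm 1 makes at most $C\log(1/\Delta)$ iterations, and with probability at least $3/4$ its output satisfies*
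$$|gg_*^{-1}|\le C\Delta .$$

*Proof* Consider the centered process
$$W(v)=\frac1N\sum_{i=1}^N\Psi\big(e^v(x_i+\sigma Z_i)\big)-\int(\Psi*\varphi)(e^vx)\,d\mu(x).$$
By (4) and independence, for $j\le4$ and $|v|\le R$,
$$\mathbb E|\nabla^jW(v)|^2\le C_\beta N^{-1}\sigma^{-2j}(\Delta/\eta)^2\le C_\beta R^{-2j}\Delta^2 .$$
The Sobolev embedding $H^4\subset C^0$ in six dimensions, rescaled to the ball of radius $R$, gives $\mathbb E\sup_{|v|\le R}|W|^2\le C_\beta\Delta^2$. So with probability at least $4/5$, both $\mathsf E$ and $\sup|W|\le C_\beta\Delta$ hold. We work on this event.

By (4), the outliers change the average of $\Psi$ by at most $40\varepsilon\|\Psi\|_\infty\le C_\beta\Delta$. Apply (5) with $y=e^vx-x$, which is allowed by (2). For $|v|\le R$ we obtain
$$\Big|\frac1N\sum\Psi(gp_i)-A'v\Big|\le C\beta^\alpha|v|+C_\beta\Delta,\qquad A'=\int J^{\mathrm T}\nabla s\nabla s^{\mathrm T}J\,d\mu .$$
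Here $\kappa B^{-2}I\preceq A'\preceq2B^2I$.

Fix a small $\beta$. Since $\Delta/R\le\Delta/(\beta^2\sigma)\to0$, we can then choose $\eta_0$ so that $C_\beta\Delta$ is as small a multiple of $R$ as we like. By (1), one step of the second stage gives
$$|v^+|\le\Big(1-\frac\kappa{4B^4}\Big)|v|+C_\beta\Delta ,$$
and the ball $|v|\le R$ is invariant. By Lemma 1 the stage starts in this ball, so it ends with $|v|\le C_\beta\Delta$.

The first stage makes at most $1+C\log(1/\sigma)$ iterations. Since $\Delta\le\sigma/2$, the bound on the number of iterations follows. □

## 4 Lower bounds

We write $\mathrm{TV}$ for total variation distance, and $\mu^\delta$ for the translate of a measure $\mu$ by $\delta e_3$. The first lemma is the standard two-point bound, in the form used for outliers in [8].

**Lemma 3** *Let $\mu_0,\mu_1\in\mathcal M$ and $|g|\le r_0$. Put $P_0=\mu_0*\varphi$ and $P_1=(g\mu_1)*\varphi$. If $\mathrm{TV}(P_0,P_1)\le\varepsilon$ or $\mathrm{TV}(P_0^N,P_1^N)<1/2$, then $\mathcal E(X,\mathcal M)\ge|g|/2$.*

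*Proof* These are the inlier laws for $g_*=\mathrm{id}$ and $g_*=g^{-1}$. In the first case $(1-\varepsilon)\max(P_0,P_1)$ has mass at most one, so two outlier distributions can be chosen that make the data laws equal. In the second case use the same outlier distribution for both. Either way, the two laws of the sample are at distance less than $1/2$. An estimator with error below $|g|/2$ with probability $3/4$ under both would force this distance to be at least $1/2$. □

We compare measures by the polynomial discrepancy
$$D_d(\mu,\mu')=\sup_{\deg P\le d}\big|\mu\{P>0\}-\mu'\{P>0\}\big| .$$
It is unchanged when both measures are translated. Hence, for any finite measure $\bar\nu$,
$$D_d(\nu,\nu^\delta)\le2D_d(\nu,\bar\nu)+\mathrm{TV}(\bar\nu,\bar\nu^\delta). \tag{7}$$

**Lemma 4** *Let $\eta$ be smaller than a suitable absolute constant, $d\ge108K$ and $0<\delta\le\min(r_0,1)$. If $D_d(\nu,\nu^\delta)\le\gamma$, then $\mathcal E(X,\mathcal U_\gamma)\ge\delta/2$.*

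*Proof* We first find $\mu_0,\mu_1\in\mathcal U_\gamma$ such that $\mu_0$ and $\mu_1^\delta$ have the same moments up to degree $d$. The two sets of possible moment vectors are compact and convex. If they were disjoint, some polynomial $P$ of degree at most $d$ would satisfy
$$\max_{\mu\in\mathcal U_\gamma}\int P\,d\mu<\min_{\mu\in\mathcal U_\gamma}\int P\,d\mu^\delta .$$
In terms of the quantile functions $q_0,q_1$ of $P$ under $\nu,\nu^\delta$, this says that $\int_\gamma^1q_0<\int_0^{1-\gamma}q_1$. But the hypothesis, applied to all $P-t$, shows that the two distribution functions differ by at most $\gamma$. Thus $q_1(u)\le q_0(u+\gamma)$, a contradiction. The quantile comparison is the mean crossing argument of [23].

Next we bound the distance between $P_0=\mu_0*\varphi$ and $P_1=\mu_1^\delta*\varphi$. For a Borel set $S$, the function $F=1_S*\varphi$ is entire, with $|F(z)|\le e^{|\operatorname{Im}z|^2/2\sigma^2}$. Let
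$$H(\theta)=F(2\cos\theta_1,2\cos\theta_2,2\cos\theta_3),\qquad t=\log(1+\sigma\sqrt L).$$
Since $\sinh t\le\sigma\sqrt L$, we have $|H|\le e^{2L}$ when $|\operatorname{Im}\theta_j|\le t$ and the other two variables are real. Cauchy's estimate gives $|\partial_j^kH|\le e^{2L}(k/t)^k$ on $\mathbb R^3$.

Favard's inequality [19] states that a $2\pi$-periodic function $f$ is within $\frac\pi2\|f^{(k)}\|_\infty r^{-k}$ of a trigonometric polynomial of degree less than $r$. Take $k=\lceil5L\rceil$ and $r=\lceil ek/t\rceil\le18K$. The error in each variable is then at most $\frac\pi2e^{-3L}$.

Apply the de la Vallée Poussin mean in each variable. This operator has norm at most 3, reproduces degree $r$, returns degree less than $2r$, and preserves evenness. It follows that $F$ is within $C\eta^3$, on $[-2,2]^3$, of an algebraic polynomial of total degree at most $6r\le d$. As the moments agree, $\mathrm{TV}(P_0,P_1)\le C\eta^3$.

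If $\varepsilon\ge\eta/2$, this is at most $\varepsilon$. Otherwise $N<4/\eta^2$, and $\mathrm{TV}(P_0^N,P_1^N)\le4C\eta<1/2$. Lemma 3 applies in both cases. □

**Theorem 2** *Let $m>1$. There are $B_0,\kappa_0,\gamma_0>0$ such that for every $\gamma\in(0,\gamma_0]$ and $r_0>0$ there are $c,\eta_0>0$ with the following property. Whenever $0<\sigma\le1$ and $\eta\le\eta_0$, some $X\in\mathcal X(m,B_0)$, depending on $\sigma$ and $\eta$, satisfies*
$$\mathcal U_\gamma\subset\mathcal S_{\kappa_0}\qquad\text{and}\qquad\mathcal E(X,\mathcal U_\gamma)\ge c\Delta .$$
*Consequently, for fixed $B\ge B_0$, $0<\kappa\le\kappa_0$ and sufficiently small $r_0$,*
$$\sup_{X\in\mathcal X(m,B)}\mathcal E(X,\mathcal S_\kappa)\asymp\sigma\eta+\Big(\frac{\log(1+\sigma\sqrt L)}L\Big)^m, \tag{8}$$
*uniformly in $0<\sigma\le1$ and in sufficiently small $\eta$.*

*Proof* Fix a centered, axis-parallel ellipsoid $E=\{s_0=0\}$ with distinct semi-axes $a_1,a_2,a_3\le1/2$. Choose $s_0$ smooth, bounded with all its derivatives, and with nonzero gradient on $E$. This ellipsoid is non-kinematic. Let $d=\lceil108K\rceil$, let $\Lambda$ be a large multiple of $d$, and put
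$$a=\Lambda^{-m},\qquad h(x)=a\cos(\Lambda x_1),\qquad X=\{x+h(x)e_3:x\in E\}.$$

The surface $X$ is the zero set of $s_0(x-h(x)e_3)$. The norm $\|h\|_{C^m}$ is bounded, and $\|\nabla h\|_\infty=\Lambda^{1-m}\to0$ as $\eta\to0$. Thus $X\in\mathcal X(m,B_0)$ and $A_{\nu_X}\to A_{\nu_E}$, which gives $\mathcal U_\gamma\subset\mathcal S_{\kappa_0}$ for suitable constants. Also, the image $\nu'$ of $\nu_E$ under $x\mapsto x+h(x)e_3$ satisfies $\mathrm{TV}(\nu_X,\nu')\le C\Lambda^{1-m}$.

Let $\bar\nu$ be the law of $x+a\cos(\Theta)e_3$, where $x\sim\nu_E$ and $\Theta$ is an independent uniform angle. We claim that
$$D_d(\nu',\bar\nu)\le Cd/\Lambda. \tag{9}$$
Parametrize $E$ by $u=x_1$ and the longitude. In these coordinates the density $\rho$ of $\nu_E$ is bounded and Lipschitz in $u$. Fix the longitude and a polynomial $P$ of degree at most $d$, and put
$$\Phi(u,\theta)=\rho(u)\,1\{P(x(u)+a\cos(\theta)e_3)>0\},$$
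extended by zero for $|u|>a_1$. With $u=a_1\cos\vartheta$, the expression inside the indicator is a trigonometric polynomial in $\vartheta$ of degree at most $d$. It has at most $2d$ zeros or vanishes identically. So $\Phi(\cdot,\theta)$ has total variation at most $Cd$. Now
$$\int\Phi(u,\Lambda u)\,du=\frac1{2\pi}\int_0^{2\pi}\frac{2\pi}\Lambda\sum_{k\in\mathbb Z}\Phi\Big(\frac{\theta+2\pi k}\Lambda,\theta\Big)\,d\theta .$$
The inner Riemann sum differs from $\int\Phi(u,\theta)\,du$ by at most $Cd/\Lambda$. Integration over the longitude proves (9).

Since $\cos\Theta$ has a density, there is $c_\gamma>0$ such that $\mathrm{TV}(\bar\nu,\bar\nu^\delta)\le\gamma/2$ for $\delta=c_\gamma a$. Take $\Lambda=C_\gamma d$ with $C_\gamma$ large. For small $\eta$, (7) and (9) give $D_d(\nu_X,\nu_X^\delta)\le\gamma$. Lemma 4 yields $\mathcal E(X,\mathcal U_\gamma)\ge cK^{-m}$.

For the other term, use Lemma 3 with $\mu_0=\mu_1=\nu_X$ and a translation of length $\sigma\eta/4$. By convexity, the Kullback–Leibler divergence between $P_0$ and $P_1$ is at most $\eta^2/32$. Pinsker's inequality gives $\mathrm{TV}(P_0,P_1)\le\eta/8$ and $\mathrm{TV}(P_0^N,P_1^N)\le\sqrt N\eta/8$. Either $\varepsilon\ge\eta/2$ or $\sqrt N\eta<2$, so $\mathcal E(X,\mathcal U_\gamma)\ge\sigma\eta/8$.

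Together with Theorem 1, these bounds prove (8). □

We now turn to surfaces that do not depend on the sample size. Let $X_0\in\mathcal X(m,B)$ lie in the open unit ball. Choose the third axis so that $n^{\mathrm T}e_3\ne0$ almost everywhere on $X_0$. By Fubini's theorem, almost every direction will do.

Let $b:\mathbb R^2\to[0,1]$ be a $C^\infty$ function that is positive on $(0,1)^2$ and zero elsewhere. With independent $U_{jk}$ uniform on $[-1,1]$, define
$$h_j(x)=a_j\sum_{k\in\mathbb Z^2}U_{jk}\,b\big(2^j(x_1,x_2)-k\big),\qquad X=\Big\{x+\sum_{j\ge1}h_j(x)e_3:x\in X_0\Big\}. \tag{10}$$
The amplitudes $a_j$ are positive, and $\sum a_j2^{jm}$ is finite and small enough to keep $X$ in the unit ball. Then $X$ is a $C^m$ surface, which can be made arbitrarily close to $X_0$.

**Theorem 3** *Fix $0<\gamma<1$, $0<\sigma\le1$ and $r_0>0$. There are $c,C>0$ such that almost every surface (10) satisfies, for all sufficiently small $\eta$,*
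$$\mathcal E(X,\mathcal U_\gamma)\ge c\,a_j,\qquad j=\big\lceil\tfrac32\log_2(CK)\big\rceil .$$
*In particular, if $a_j$ is proportional to $j^{-3/2}2^{-jm}$, the error is eventually at least $L^{-3m/2}$. If $a_j$ is proportional to $e^{-j^2}$, the perturbation is $C^\infty$ and the error eventually exceeds every positive power of $\eta$.*

*Proof* Fix $j$ and condition on all $U_{ik}$ with $i\ne j$. Let $Y$ be the surface obtained by omitting $h_j$ from (10), and let $\nu'$ be the image of $\nu_Y$ under $x\mapsto x+h_j(x)e_3$. Then $\mathrm{TV}(\nu_X,\nu')\le Ca_j2^j\le\gamma/16$ for large $j$.

The projection of $\nu_{X_0}$ to the $(x_1,x_2)$-plane has a density $f_0$. The projection of $\nu_Y$ has density at most $Cf_0$, since the perturbations have uniformly bounded gradients. Remove from $\nu_Y$ the part lying over $\{f_0>H\}$. In each dyadic square of side $2^{-j}$, also remove the part where the bump of that square is less than $b_0$. Choosing first $H$ large and then $b_0$ small makes the removed mass at most $\gamma/16$, uniformly in $j$ and in the conditioning.

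What remains is $\sum_k\pi_k\lambda_k$, where $\lambda_k$ is a probability measure lying over square $k$ and $\pi_k\le CH4^{-j}$. In particular $\sum\pi_k^2\le C4^{-j}$. Let $\nu''$ be the image of this measure under $x\mapsto x+h_j(x)e_3$, and let $\bar\nu$ be the expectation of $\nu''$ over the $U_{jk}$.

In $\bar\nu$, each point is spread uniformly over a vertical segment of length at least $2a_jb_0$. Hence
$$\mathrm{TV}(\bar\nu,\bar\nu^\delta)\le\gamma/2\qquad\text{for }\delta=\gamma b_0a_j .$$

To compare $\nu''$ with $\bar\nu$, draw $V_k\sim\lambda_k$ independently and put $V_k'=V_k+h_j(V_k)e_3$. The $V_k'$ are independent. The sets $S=\{P>0\}$ with $\deg P\le d$ have VC dimension at most $(d+1)^3$. Jensen's inequality, symmetrization and the uniform entropy bound for VC classes [21, Sects. 2.2, 2.3 and 2.6] give
$$\mathbb E\,D_d(\nu'',\bar\nu)\le\mathbb E\sup_S\Big|\sum_k\pi_k\big(1_S(V_k')-\Pr(V_k'\in S)\big)\Big|\le C\Big((d+1)^3\sum_k\pi_k^2\Big)^{1/2}.$$
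For $d_j=\lfloor c\,4^{j/3}\rfloor$, with $c$ small and $j$ large, this is at most $\gamma/16$.

Changing one $U_{jk}$ changes the discrepancy by at most $\pi_k$. By the bounded differences inequality, $D_{d_j}(\nu'',\bar\nu)\le\gamma/8$ except with probability $\exp(-c4^j)$. In that case $D_{d_j}(\nu_X,\bar\nu)\le\gamma/4$, and (7) gives $D_{d_j}(\nu_X,\nu_X^\delta)\le\gamma$.

By the Borel–Cantelli lemma, this holds almost surely for all large $j$. The stated choice of $j$ has $d_j\ge108K$, so Lemma 4 proves the first assertion.

For fixed $\sigma$ we have $K\asymp L/\log L$. The two choices of amplitudes therefore give the lower bounds $cL^{-3m/2}(\log L)^{3(m-1)/2}$ and $\exp(-C(\log L)^2)$. □

## 5 The critical noise level

In this section there are no outliers, $X$ is fixed, and $\sigma$ is any fixed positive number.

Let $F$ be an entire function on $\mathbb C^3$ that is real on $\mathbb R^3$. We say that $F$ *locates* $X$ if $F=0$ on $X$ and the vectors $J(x)^{\mathrm T}\nabla F(x)$, $x\in X$, span $\mathbb R^6$. Let $t(X)$ be the infimum of all $t>0$ for which some locating function satisfies $|F(z)|\le Ce^{t|z|^2}$, with $t(X)=\infty$ if there is none. Define
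$$\sigma_c(X)=(2t(X))^{-1/2}\in[0,\infty].$$

**Theorem 4** *Let $X\in\mathcal X(m,B)$, $\varepsilon=0$ and $0<\gamma<1$.*

*(a) If $\sigma<\sigma_c(X)$ and $r_0$ is sufficiently small, then $\mathcal E(X,\mathcal V_\gamma)=O(N^{-1/2})$.*

*(b) If $\sigma>\sigma_c(X)$, then $\sqrt N\,\mathcal E(X,\mathcal V_\gamma)\to\infty$ for every $r_0>0$.*

*Proof* (a) Take a locating function $F$ with growth exponent less than $1/(2\sigma^2)$, and put $a=J^{\mathrm T}\nabla F$. For all $\mu\in\mathcal V_\gamma$,
$$\int aa^{\mathrm T}d\mu\succeq(1-\gamma)\int aa^{\mathrm T}d\nu\succ0 .$$
Let $b$ be a polynomial map sufficiently close to $a$ on $X$, and put $G=bF$. On $X$ we have $G(e^vx)=b(x)a(x)^{\mathrm T}v+O(|v|^2)$. So for small $r_0$,
$$\Big|\int G(gx)\,d\mu(x)\Big|\ge c|g|\qquad\text{for }|g|\le2r_0, \tag{11}$$
and the integral vanishes at the identity.

We still have $|G(z)|\le Ce^{t|z|^2}$ for some $t<1/(2\sigma^2)$. Hence $\Psi(p)=\int G(p+iy)\varphi(y)\,dy$ converges, and $\Psi*\varphi=G$ as in Lemma 2. Moving the contour from $y$ to $y+ip/2$ gives
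$$|\Psi(p)|\le C\exp\Big(\Big(t+\frac1{2\sigma^2}\Big)\frac{|p|^2}4\Big).$$
The derivatives of $\Psi$ obey the same bound with a slightly larger $t$. The coefficient of $|p|^2$ is less than $1/(4\sigma^2)$. Thus the $v$-derivatives of $\Psi(e^v(x+\sigma Z))$ up to order four have bounded second moments, uniformly for $x\in X$ and $|v|\le1$.

The Sobolev argument in Theorem 1 now gives $\mathbb E\sup_{|v|\le1}|W(v)|^2\le C/N$. Let $\hat g$ minimize $|\sum\Psi(gp_i)|$ over $|g|\le r_0$. Comparison with $g_*$, together with (11), gives $c|\hat gg_*^{-1}|\le2\sup|W|$. This proves (a).

(b) We project the pose scores on the nuisance tangent space, as is usual in semiparametric statistics [5]. Let $\rho_0=\nu*\varphi$ and work in $L^2(\rho_0)$. For $f\in C(X)$ put $Tf=((f\nu)*\varphi)/\rho_0$, and let $\mathcal T$ be the closure of the range of $T$.

For $v\in\mathbb R^6$ put $\rho_t=(e^{tv}\nu)*\varphi$. For $0<t\le1$, the quotient $(\rho_t-\rho_0)/(t\rho_0)$ is bounded by $Ce^{C|p|}$. By dominated convergence it tends in $L^2(\rho_0)$, as $t\to0$, to a function $S_v$ that has mean zero and is linear in $v$.

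Any $\Psi\in L^2(\rho_0)$ is square integrable against $\varphi(\cdot-x_0)$ for some $x_0\in X$. By the Cauchy–Schwarz inequality, $F=\Psi*\varphi$ is then entire, with
$$|F(z)|\le C\exp\big(|z-x_0|^2/2\sigma^2\big). \tag{12}$$
Moreover,
$$\langle\Psi,Tf\rangle=\int Ff\,d\nu,\qquad\langle\Psi,S_v\rangle=\int\nabla F^{\mathrm T}Jv\,d\nu .$$

Suppose that $S_v\notin\mathcal T$ for every $v\ne0$. Let $\Psi_v$ be the component of $S_v$ orthogonal to $\mathcal T$, and put $F_v=\Psi_v*\varphi$. Then $F_v=0$ on $X$, and
$$\int\nabla F_v^{\mathrm T}Jv\,d\nu=\|\Psi_v\|^2>0\qquad(v\ne0).$$
So the vectors $J(x)^{\mathrm T}\nabla F_u(x)$, with $x\in X$ and $u\in\mathbb R^6$, span $\mathbb R^6$. Choose a basis among them, taken at points $y_1,\dots,y_6$. Each map $u\mapsto\nabla F_u(y_i)$ is linear and nonzero, with values parallel to $n(y_i)$. For a generic $u$ all six values are nonzero, and then $F_u$ locates $X$. By (12), $\sigma\le\sigma_c(X)$, contrary to the assumption.

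Hence $S_v\in\mathcal T$ for some unit vector $v$. Given $\theta>0$, choose $f\in C(X)$ with $\|S_v-Tf\|\le\theta$. Since $T1=1$ and $S_v$ has mean zero, we may assume that $\int f\,d\nu=0$.

For small $t$, the measure $\mu_0=(1+tf)\nu$ belongs to $\mathcal V_\gamma$, and $\mu_0*\varphi\ge\rho_0/2$. The $\chi^2$ divergence of $\rho_t$ from $\mu_0*\varphi$ is then at most
$$2\,\big\|(\rho_t-\rho_0)/\rho_0-tTf\big\|^2\le3t^2\theta^2 .$$
Take $t=1/(4\theta\sqrt N)$. For large $N$, the two laws of the sample have Kullback–Leibler divergence at most $3/16$, and so total variation distance less than $1/2$. Lemma 3, which holds for every $\sigma>0$, gives $\liminf\sqrt N\,\mathcal E\ge c/\theta$ with an absolute constant $c$. Since $\theta$ is arbitrary, (b) follows. □

The critical level can be infinite, zero, or in between.

A non-kinematic piecewise algebraic surface, such as a spline model, has $\sigma_c=\infty$. It lies in the zero set of a square-free polynomial. The singular set of this polynomial has dimension at most one, so the gradient is nonzero on a dense part of $X$, and the polynomial locates $X$.

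A $C^\infty$ surface that is not real analytic has $\sigma_c=0$. Indeed, a $C^\infty$ manifold contained in a real analytic set of the same dimension is analytic [15, Chap. VI, Prop. 3.11], so no nonzero entire function vanishes on such a surface. Thus a cube rounded with cylinders and spheres can be registered at the rate $N^{-1/2}$ at every noise level. A cube with flat faces and $C^\infty$ roundings cannot be registered at this rate at any noise level.

The surface $x_1^2+2x_2^2+e^{x_3^2}=2$ has $0<\sigma_c<\infty$. Its defining function $F$ locates it, because the six components of $J^{\mathrm T}\nabla F$ have different parities and none vanishes identically on $X$. So $t(X)\le1$. Conversely, an entire function that vanishes on $X$ vanishes on the connected complex manifold with the same equation. If it is not identically zero, it has at least $(2/\pi+o(1))r^2$ zeros with $|z_3|\le r$ on a generic line parallel to the third axis. Jensen's formula gives $t(X)\ge1/\pi$.

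## 6 Discussion

When $\sigma^2L\le1$, the rate (8) is $\sigma\eta+\sigma^mL^{-m/2}$. The familiar error $\sigma(\varepsilon+N^{-1/2})$ is therefore correct until $\eta$ falls to about $\sigma^{m-1}$. For $m=2$ and no outliers this happens at about $\sigma^{-2}$ points, up to logarithms, and further points help only logarithmically in the worst case. For fixed $\sigma$ and unlimited data, the worst-case effect of outliers is of order $(\log\log(1/\varepsilon)/\log(1/\varepsilon))^m$ rather than $\varepsilon$. No choice of criterion function can improve on these limits.

The upper bounds require a coarse pose and isotropic Gaussian noise of known size. Theorem 1 also uses the outlier fraction, and its iteration count does not include the cost of computing $\Psi$. The lower bounds remain valid if any of this information is withheld. The constants have not been optimized, and Algorithm 1 has not been tested numerically.

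The logarithmic lower bounds use sampling densities that may be rough and may vanish on a small part of the surface. Theorem 4(b) needs only continuous densities arbitrarily close to one, but it is asymptotic and gives no rate.

Two cases remain open. For the random surfaces with the first choice of amplitudes in Theorem 3, we have a lower bound with logarithmic exponent $3m/2$ and, under the assumptions of Theorem 1, an upper bound with exponent $m$. Theorem 4 does not decide the boundary case $\sigma=\sigma_c(X)$.
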